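# THE BERNOULLI–CHEVET LAW TO SECOND ORDER: CLIPPED WIDTHS AND OPTIMAL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform read error of a rounded key–value cache is governed by the expected norm of a sign matrix on a coefficient set. The Bernoulli–Chevet law evaluates this norm, up to unspecified constants, as a radius term plus a flat width. We show that the radius term is exact and determine the remainder. For every bounded set and every value dimension $d$, the uniform deviation of the error from its root-mean-square size is equivalent to one scalar width. That width is computed after clipping each coordinate to the Euclidean norm of the others. The lower bound holds for upward deviations alone, which yields a second-order formula for the read error. We also find the optimal coefficient of the flat width in every even dimension. It equals $\sqrt2$ for $d=2$ and decreases to $\sqrt{\pi/2}$, which is also the limit of the best overall constant in the upper bound.

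## 1 Introduction

Rounding the values of an attention cache fixes one error array, which all later queries share. Suppose there are $n$ tokens and $d$ channels, token $i$ has grid spacing $h_i$, and the attention vectors range over a family $\mathcal A$. Put $S=\{(a_ih_i)_i:a\in\mathcal A\}$. Anonymous (2027) reduces the worst read error, up to a factor of two, to

$$\mathcal B_d(S)=\mathbb E\sup_{s\in S}\|\varepsilon^\top s\|,$$

where $\varepsilon$ is an $n\times d$ matrix of independent signs and $\|\cdot\|$ is the Euclidean norm. With $\xi_i=d^{-1/2}\sum_j\varepsilon_{ij}$, Theorem 7 of that paper states

$$\mathcal B_d(S)\asymp\sqrt d\,r(S)+\mathfrak b_d(S),\qquad r(S)=\sup_{s\in S}\|s\|,\quad \mathfrak b_d(S)=\mathbb E\sup_{s\in S}\langle\xi,s\rangle. \tag{1}$$

How much more does a family of queries cost than its worst single member? Eq. (1) cannot say. Whenever $\mathfrak b_d\le\sqrt d\,r$, the whole effect of the family is absorbed by the constants.

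The answer turns out not to be $\mathfrak b_d$. Every row of $\varepsilon$ has length $\sqrt d$, so a dominant token moves the norm only by interacting with the other tokens. Once that token is clipped, the flat width gives matching upper and lower bounds on every set (Theorem 5). In the opposite regime, where $\mathfrak b_d$ dominates, the question becomes one of constants. We answer it by comparing signs with points on a sphere (Theorem 8).

**Contributions.** (i) A two-sided deviation theorem for sign matrices on arbitrary sets, with no additive error, and a second-order form of Eq. (1) (Theorem 5 and Corollary 6). (ii) The optimal coefficients of both terms of Eq. (1) for even $d$, and an explicit overall constant that is asymptotically optimal (Theorem 8). (iii) Removal of the operational factor of two at leading order (Corollary 2).

**Related work.** Eq. (1) is a Bernoulli form of the inequality of Chevet (1978), and its proof rests on Bednorz & Latała (2014). Adamczak et al. (2012) and Latała & Strzelecka (2024) treat log-concave and Weibull entries. The closest result to Theorem 5 is the matrix deviation inequality of Liaw et al. (2017), which follows Klartag & Mendelson (2005) and Schechtman (2006). Jeong et al. (2022) sharpen its dependence on the subgaussian norm, and Plan & Vershynin (2025) extend it to independent normalized columns. These are upper bounds by Gaussian complexity, attained on particular sets. Skorski & Temperoni (2023) study how the distortion of a sign embedding depends on the input vector. On constants, Anonymous (2027) shows by example that the upper constant in Eq. (1) is at least $\sqrt2$ when $d=2$. We reuse that example, and that paper's device of averaging over channel permutations.

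## 2 First refinement: the radius term becomes exact

**Setup.** Throughout, $S\subset\mathbb R^n$ is bounded and nonempty, and its vectors may have either sign. The constants $c,C>0$, and those implied by $\asymp$, are absolute. We write $\varepsilon_i$ for the rows of $\varepsilon$ and $u_0=d^{-1/2}(1,\dots,1)$, so that $\xi=\varepsilon u_0$. The vector $s_I$ keeps the coordinates in $I$ and sets the others to zero, and $s_{-i}=s_{[n]\setminus\{i\}}$. Put

$$\delta(s)=\|\varepsilon^\top s\|-\sqrt d\,\|s\|,\qquad \ell(k)=\min\{\sqrt{\log(2k)},\sqrt d\}.$$

**Proposition 1 (Unit coefficient).** Let $X$ be an $n\times d$ matrix with independent centered entries of variance one and $|X_{ij}|\le3$. Put $\delta_X(s)=\|X^\top s\|-\sqrt d\,\|s\|$. Then

$$\mathbb E\sup_{s,t\in S}|\delta_X(s)-\delta_X(t)|\le C\mathfrak b_d(S),\qquad \mathbb E\sup_{s\in S}\|X^\top s\|\le\sqrt d\,r(S)+C\mathfrak b_d(S).$$

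This is a short combination of two known tools, the tensorial decomposition of Anonymous (2027) and the matrix deviation inequality (Appendix B).

Let $\mathcal D_1$ be the worst-input expected uniform error of independent stochastic rounding. By Theorem 2 of Anonymous (2027), it is the minimax error among conditionally unbiased encoders.

**Corollary 2 (Leading order of the read error).** $\ -r(S)\le\mathcal D_1-\tfrac12\sqrt d\,r(S)\le C\mathfrak b_d(S)$.

The remainder $\mathfrak b_d$ can be far too large. For $S=\{e_1,\dots,e_n\}$ with $n\ge2$ it has order $\ell(n)$, although $\delta$ vanishes on $S$.

## 3 The second-order structure theorem

**Definition 3 (Clipped width).** For $s\in\mathbb R^n$ let

$$s^\flat_i=\operatorname{sgn}(s_i)\min\{|s_i|,\|s_{-i}\|\},\qquad \mathfrak w_d(S)=\mathbb E\sup_{s\in S}|\langle\xi,s^\flat\rangle|.$$

Clipping changes a coordinate only if it carries more than half of $\|s\|^2$, so it changes at most one.

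The lower bound needs to replace an output direction that varies with the query by the single direction $u_0$. The next lemma does this.

**Lemma 4 (Output directions can be flattened).** For every finite family $(t_\alpha,v_\alpha)\in\mathbb R^n\times\mathbb R^d$,

$$\mathbb E\max_\alpha\frac{\|v_\alpha\|_1}{\sqrt d}\,|\langle\xi,t_\alpha\rangle|\le C\,\mathbb E\max_\alpha|\langle\varepsilon,t_\alpha\otimes v_\alpha\rangle|.$$

**Theorem 5 (Two-sided deviation law).** For all $n,d\ge1$ and every $S$,

$$c\,\mathfrak w_d(S)\le\mathbb E\sup_{s\in S}\big(\|\varepsilon^\top s\|-\sqrt d\,\|s\|\big)_+\le\mathbb E\sup_{s\in S}\big|\|\varepsilon^\top s\|-\sqrt d\,\|s\|\big|\le C\,\mathfrak w_d(S).$$

*Proof idea.* For the upper bound, decouple the dominant token from the rest. For the lower bound, split off a sparse set of tokens. Its interaction with the remaining tokens is conditionally linear, and Lemma 4 bounds it from below. Its self-interaction is smaller, by the upper bound, and can be absorbed. The full proof is in Appendix C. □

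Since $\mathfrak w_d\le2r+4\mathfrak b_d$ (Lemma 9), the theorem contains the nontrivial half of Eq. (1). It also locates the next term. For $r=r(S)>0$ put

$$S_\rho=\{s\in S:\|s\|\ge\rho\},\qquad \Lambda_K(S)=\sup_{0\le\rho<r}\big\{\sqrt d\,\rho+K\mathfrak w_d(S_\rho)\big\}.$$

**Corollary 6 (Second-order Bernoulli–Chevet law).** For every such $S$,

$$\Lambda_c(S)-\sqrt2\,r\le\mathcal B_d(S)\le\Lambda_C(S)+Cr.$$

If all vectors of $S$ have the same length, then

$$c\,\mathfrak w_d(S)-\sqrt2\sup_{s\in S}\|s^\flat\|\le\mathcal B_d(S)-\sqrt d\,r\le C\,\mathfrak w_d(S).$$

No unknown constant multiplies $\sqrt d\,\rho$, and the additive errors are $O(d^{-1/2})$ times the leading term.

**Retrieval with a leak.** Let a query put mass $1-\tau\ge\frac12$ on one of $N\ge2$ tokens and spread $\tau$ evenly over $m$ further tokens, with unit spacings. Then

$$\mathfrak w_d\asymp\tau m^{-1/2}\ell(N),\qquad\mathfrak b_d\asymp\ell(N),$$

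and the Gaussian complexity has order $\sqrt{\log N}$. Both earlier widths overestimate the deviation by a factor of order at least $\sqrt m/\tau$.

## 4 Second refinement: signs become spheres

We turn to the coefficient of the flat width. Let $\theta$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^{d+1}$, and put

$$K_d=\frac1{\sqrt d\,\mathbb E|\theta|}=\frac{\sqrt{\pi d}\;\Gamma(d/2)}{2\,\Gamma((d+1)/2)}.$$

Thus $K_2=\sqrt2$, $K_4=4/3$, and $K_d$ decreases to $\sqrt{\pi/2}$.

**Lemma 7 (The sphere lies below the flat average).** For $d\ge2$ and every convex $\varphi:\mathbb R\to\mathbb R$, we have $\mathbb E\varphi(\sqrt d\,\theta)\le\mathbb E\varphi(\xi_1)$. For even $d$, equality holds for $\varphi(x)=|x|$, so $K_d=1/\mathbb E|\xi_1|$.

**Theorem 8 (Optimal coefficients).** For $d\ge2$ and every $S$,

$$\mathcal B_d\le\sqrt d\,r+K_d\,\mathfrak b_d+C\min\{\sqrt d\,r,\mathfrak b_d\}, \tag{2}$$

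$$\mathcal B_d\le\frac{K_d}{1-(\pi d)^{-1/2}}\,\big(\sqrt d\,r+\mathfrak b_d\big). \tag{3}$$

In Eq. (2), whatever the value of $C$, the coefficient $1$ is optimal for every $d$ and $K_d$ is optimal for every even $d$. The best constant in Eq. (3) is at least $1/\mathbb E|\xi_1|$, and therefore tends to $\sqrt{\pi/2}$.

*Proof idea.* Jensen's inequality replaces the rows of signs by rotation-invariant rows. All output directions then have the same law, and they can be rotated into one extra coordinate. Lemma 7 returns from that coordinate to $\xi$ at no further cost. The full proof is in Appendix D. □

At head dimension $d=64$, for example, the best upper constant in Eq. (1) lies between $1.258$ and $1.354$.

**Sharpness.** The set $S=\{e_1\}$ has $\mathcal B_d=\sqrt d$ and $\mathfrak b_d=0$, which settles the first coefficient. For the other claims take all uniform averages over $n/2$ tokens. Then $r=\sqrt{2/n}\to0$ and $\mathfrak b_d\le\frac2n\sum_i\mathbb E(\xi_i)_+=\mathbb E|\xi_1|$. The first channel alone gives $\liminf_n\mathcal B_d\ge1$, by the law of large numbers.

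## 5 Discussion

Three limits remain. The constants in Theorem 5 are not optimized. For fixed $d$, the best constant in Eq. (3) is only bracketed, and the optimal coefficient in Eq. (2) is not identified for odd $d$. Finally, as in Eq. (1), the spacing may depend on the token but not on the channel.

**Takeaway**

- **The radius term is exact.** The read error is $(\frac12+o(1))\sqrt d\,r$ when $d\to\infty$ and $\mathfrak b_d=o(\sqrt d\,r)$.
- **Reuse costs a clipped width.** The uniform deviation has order $\mathfrak w_d$ on every set.
- **Selection has an exact price.** When the flat width dominates, its worst-case coefficient in even dimension is $1/\mathbb E|\xi_1|$.

## A External results used in the proofs

For a finite set $T$ of vectors or arrays, $b(T)$ and $g(T)$ denote the expected maximum of $\langle\cdot,t\rangle$ over $T$ under independent signs and standard Gaussians. Norms of arrays are entrywise. Besides the Sudakov–Fernique, Dudley and Paley–Zygmund inequalities, we use the following.

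**(E1) Bernoulli decomposition** (Bednorz & Latała, 2014, Theorem 1.1). There are $T_1,T_2$ with $T\subset T_1+T_2$, $\sup_{T_1}\|t\|_1\le Lb(T)$ and $g(T_2)\le Lb(T)$, where $L$ is absolute.

**(E2) Majorizing measures** (Talagrand, 2021). Put $\gamma_2(T,\varrho)=\inf\max_t\sum_{k\ge0}2^{k/2}\varrho(t,T_k)$, the infimum being over $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$. Then $g(T)\asymp\gamma_2(T,\|\cdot\|)$.

**(E3) Sudakov minorations** (Talagrand, 2021). If $T$ is $a$-separated, then $g(T)\ge ca\sqrt{\log|T|}$. If also $\|t\|_\infty\le\kappa$ on $T$, then $b(T)\ge c\min\{a\sqrt{\log|T|},a^2/\kappa\}$.

**(E4) Matrix deviation** (Liaw et al., 2017, Theorems 1.3 and 4.1). For $X$ as in Proposition 1, $\mathbb E\max_{s,t\in T}|\delta_X(s)-\delta_X(t)|\le Cg(T)$.

**(E5) Talagrand's concentration inequality** (Vershynin, 2018, Chapter 5). A convex $\sigma$-Lipschitz function $Z$ of independent signs satisfies $\Pr\{|Z-\mathbb EZ|>t\}\le2e^{-ct^2/\sigma^2}$. For any sequence of such functions, a union bound gives

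$$\mathbb E\max_kZ_k\le\max_k\mathbb EZ_k+C\max_k\sigma_k\sqrt{\log(2k)}. \tag{4}$$

**(E6) Decoupling and moments** (de la Peña & Giné, 1999, Chapter 3). Let $Z$ be the norm of $\sum_{i\ne j}x_{ij}\epsilon_i\epsilon_j$, with independent signs $\epsilon_i$ and coefficients in a normed space. Let $Z'$ be the norm of $\sum_{i\neq j}x_{ij}\epsilon'_i\epsilon_j$, where $\epsilon'$ is an independent copy. Then $\mathbb EZ\le C\,\mathbb EZ'$, and $(\mathbb EZ^2)^{1/2}\le C(\mathbb E\sqrt Z)^2\le C\,\mathbb EZ$. We also use Khintchine's inequality $\mathbb E|\sum_it_i\epsilon_i|\ge\|t\|/2$.

By continuity and monotone convergence, it suffices to prove Proposition 1 and Theorems 5 and 8 for finite $S$.

## B Proofs for the first refinement

**Proof of Proposition 1.** Apply (E1) to $S\otimes u_0$ and write $s\otimes u_0=A(s)+B(s)$. Then $s=x(s)+y(s)$ with $x=Au_0$ and $y=Bu_0$. We have $\sqrt d\,\|x(s)\|_1\le\|A(s)\|_1\le L\mathfrak b_d$. Since $B\mapsto Bu_0$ is a contraction, Sudakov–Fernique gives $g(y(S))\le L\mathfrak b_d$. Moreover,

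$$|\delta_X(s)-\delta_X(y(s))|\le4\sqrt d\,\|x(s)\|_1.$$

Applying (E4) to $y(S)$ proves the first claim. The second follows because $\mathbb E\delta_X(t)\le0$ for any fixed $t$. □

**Proof of Corollary 2.** At any input the rounding errors are $h_ie_{ij}$, where the $e_{ij}$ are independent and centered, $|e_{ij}|\le1$ and $\mathbb Ee_{ij}^2\le\frac14$. With fresh signs put $X_{ij}=2e_{ij}+(1-4\mathbb Ee_{ij}^2)^{1/2}\varepsilon_{ij}$. Jensen's inequality and Proposition 1 give the upper bound. Midpoint inputs give $2\mathcal D_1\ge\mathcal B_d\ge(\sqrt d-\sqrt2)\,r$, by (F3) below. □

## C Proof of the structure theorem

For finite $T\subset\mathbb R^n$ put

$$\mathfrak a(T)=\mathbb E\max_{t\in T}|\langle\xi,t\rangle|,\qquad\mathfrak m(T)=\mathbb E\max_{t\in T}\max_i|t_i\xi_i|,$$

with value zero on the empty set. Thus $\mathfrak w_d(S)=\mathfrak a(S^\flat)$, where $S^\flat=\{s^\flat:s\in S\}$. Also put

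$$Q(s)=\|\varepsilon^\top s\|^2-d\|s\|^2=\sum_{i\ne j}s_is_j\langle\varepsilon_i,\varepsilon_j\rangle,$$

and, for $s\neq0$,

$$q(s)=\frac{Q(s)}{\sqrt d\,\|s\|}=2\delta(s)+\frac{\delta(s)^2}{\sqrt d\,\|s\|}. \tag{5}$$

**Lemma 9 (Three elementary facts).**

(F1) $\mathfrak m(T)\le\mathfrak a(T)\le\sqrt{\pi/2}\,g(T\cup-T)$ and $\mathfrak w_d(T)\le2\mathfrak a(T)\le2r(T)+4\mathfrak b_d(T)$.

(F2) If $\rho_1\ge\rho_2\ge\dots\ge0$, then $\mathbb E\max_i\rho_i|\xi_i|\asymp\max_k\rho_k\ell(k)$.

(F3) $\|s^\flat\|^2\le\mathbb Eq(s)^2\le2\|s^\flat\|^2$ and $\mathbb E|\delta(s)|\le\sqrt2\,\|s^\flat\|$.

*Proof.* (F1) Given the moduli $|\xi_i|$, the signs are independent and symmetric. Hence the conditional mean of $|\langle\xi,t\rangle|$ is at least every $|t_i\xi_i|$, which gives $\mathfrak m\le\mathfrak a$. The Gaussian bound is Jensen's inequality applied to the moduli of a Gaussian matrix. Next, $|\langle\xi,t-t^\flat\rangle|\le\max_i|t_i\xi_i|$ gives $\mathfrak w_d\le2\mathfrak a$. Subtracting a fixed point of $T$ gives $\mathfrak a\le r+2\mathfrak b_d$.

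(F2) For the lower bound apply (E3) to $\{e_i\otimes u_0:i\le k\}$, or Khintchine's inequality if $k=1$. For the upper bound use Eq. (4) on the indices $k\le2^d$, and $|\xi_k|\le\sqrt d\le C\ell(k)$ on the others.

(F3) Orthogonality gives $\mathbb EQ(s)^2=2d\sum_is_i^2\|s_{-i}\|^2$. Since $\|s\|^2=s_i^2+\|s_{-i}\|^2$,

$$\tfrac12|s_i^\flat|^2\le\frac{s_i^2\|s_{-i}\|^2}{\|s\|^2}\le|s_i^\flat|^2. \tag{6}$$

Sum over $i$. Finally, $|\delta(s)|=|Q(s)|/(\|\varepsilon^\top s\|+\sqrt d\,\|s\|)\le|q(s)|$. □

### C.1 The upper bound

Proposition 1, applied to $T\cup\{0\}$, gives

$$\mathbb E\max_{t\in T}|\delta(t)|\le C\mathfrak a(T). \tag{7}$$

This handles the vectors with $s=s^\flat$. Every other $s\in S$ has the form $s=Me_i+w$ with $w_i=0$ and $|M|>\|w\|$, and then $s^\flat=w+\operatorname{sgn}(M)\|w\|e_i$.

Let $W_i$ collect the vectors $w$ arising with index $i$, and let $W=\bigcup_iW_i$. Put $\rho_i=r(W_i)$, with $\rho_i=0$ if $W_i$ is empty. Relabel the tokens so that $\rho_i$ is nonincreasing. By (F1), $\mathbb E\max_i\rho_i|\xi_i|\le\mathfrak m(S^\flat)\le\mathfrak w_d(S)$. Therefore

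$$\mathfrak a(W)\le2\mathfrak w_d(S),\qquad\max_k\rho_k\ell(k)\le C\mathfrak w_d(S). \tag{8}$$

Put $\nu(s)=\|\varepsilon^\top s\|+\sqrt d\,\|s\|$, so that $Q=\delta\nu$. We have $\nu(s)\ge\sqrt d\,|M|$. Also $\|\varepsilon^\top w\|\le\|\varepsilon^\top s\|+\sqrt d\,|M|\le\nu(s)$, whence $\nu(w)\le2\nu(s)$. Dividing $Q(s)=2M\langle\varepsilon_i,\varepsilon^\top w\rangle+Q(w)$ by $\nu(s)$ gives

$$|\delta(s)|\le2d^{-1/2}|\langle\varepsilon_i,\varepsilon^\top w\rangle|+2|\delta(w)|.$$

Eqs. (7) and (8) control the second term. The first is an off-diagonal chaos, because $w_i=0$. Decouple it by (E6) and condition on the independent copy. It remains to bound

$$\mathbb E\max_i\max_{w\in W_i}|\langle w,\varepsilon u_i\rangle|$$

for fixed vectors $u_i\in H=\{\pm d^{-1/2}\}^d$.

For each $u\in H$, the vector $\varepsilon u$ has the law of $\xi$. For $i\le2^d$, the inner maximum thus has mean at most $\mathfrak a(W)$ and is $\rho_i$-Lipschitz. The remaining indices, if any, are dominated by the $2^d$ variables

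$$\max_{i>2^d}\max_{w\in W_i}|\langle w,\varepsilon u\rangle|,\qquad u\in H.$$

Each of these has mean at most $\mathfrak a(W)$ and is $\rho_{2^d}$-Lipschitz. Eq. (4) gives the bound $\mathfrak a(W)+C\max_k\rho_k\ell(k)$, and Eq. (8) finishes the proof. □

### C.2 Proof of Lemma 4

Discard the pairs with $v_\alpha=0$. Rescale the others, keeping their tensor products, so that $\|v_\alpha\|_1=\sqrt d$. Let $T=\{\pm t_\alpha\}$, and for each $t\in T$ choose one corresponding vector $v(t)$. Put

$$\beta=\mathbb E\max_{t\in T}|\langle\varepsilon,t\otimes v(t)\rangle|.$$

We must show that $\mathfrak a(T)\le C\beta$. Since $\|v(t)\|\ge1$, Khintchine's inequality gives $r(T)\le2\beta$. We may assume $\beta>0$.

*One sign pattern.* For $\sigma\in\{\pm1\}^d$ let $T_\sigma=\{t:\sigma_jv_j(t)\ge0\text{ for all }j\}$. Flipping and permuting columns preserves the law of $\varepsilon$. For $t\in T_\sigma$, the average of $(\sigma_jv_j(t))_j$ over all permutations is $u_0$. Jensen's inequality therefore gives

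$$\mathfrak a(T_\sigma)\le\beta. \tag{9}$$

*A net of small Gaussian width.* By (E1), write $t\otimes v(t)=A(t)+B(t)$ with $\|A(t)\|_1\le L\beta$ and $g(B(T))\le L\beta$. Put $\varrho(t,t')=\min_\pm\|t\pm t'\|$ and $\kappa=8L\beta/\sqrt d$.

Suppose $\|t\|\ge\|t'\|$ and $t\in T_\sigma$. Applied to the unit vector $\sigma/\sqrt d$, the matrix $t\otimes v(t)-t'\otimes v(t')$ gives $t-at'$ with $|a|\le1$. Hence

$$\|t-at'\|\le\|B(t)-B(t')\|+2L\beta/\sqrt d.$$

Also $(1-|a|)\|t'\|\le\|t\|-|a|\|t'\|\le\|t-at'\|$. It follows that

$$\varrho(t,t')\le2\|t-at'\|\le2\|B(t)-B(t')\|+\kappa/2.$$

Let $N\subset T$ be maximal with pairwise $\varrho$-distances greater than $\kappa$. On $N$ we have $\varrho(t,t')\le4\|B(t)-B(t')\|$, so (E2) gives $\gamma_2(N,\varrho)\le C\beta$.

Take optimal approximating sets $N_k$ for $(N,\varrho)$. For $N\cup-N$ use $N_{k-1}\cup-N_{k-1}$ at level $k\ge1$, and any point at level $0$. By (E2),

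$$g(N\cup-N)\le C\big(\gamma_2(N,\varrho)+r(T)\big)\le C\beta.$$

Thus $\mathfrak a(N)\le C\beta$ by (F1), and $\log|N|\le C\beta^2/\kappa^2\le Cd$ by (E3).

*The cells.* For $z\in N\cup-N$ and $\sigma\in\{\pm1\}^d$, consider the cell $\{t\in T_\sigma:\|t-z\|\le\kappa\}$. There are at most $e^{Cd}$ cells, and they cover $T$. On a nonempty cell, $\max_t\langle\xi,t-z\rangle$ is $\kappa$-Lipschitz in $\varepsilon$. Its mean is at most $\beta$ by Eq. (9). Since $T$ is symmetric, Eq. (4) gives

$$\mathfrak a(T)\le\mathfrak a(N)+\beta+C\kappa\sqrt d\le C\beta.\qquad□$$

### C.3 The lower bound for the quadratic form

**Lemma 10.** Let $S$ be finite with $0\notin S$, and put $V=\mathbb E\max_{s\in S}q(s)_+$. Then $\mathfrak w_d(S)\le CV$.

*Proof.* Put $r^\flat=r(S^\flat)$. Since $q(s)$ is centered, (E6) and (F3) give $\mathbb Eq(s)_+=\frac12\mathbb E|q(s)|\ge c\|s^\flat\|$. Hence $r^\flat\le CV$.

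*Step 1: splitting the tokens.* We claim that for every partition $[n]=I\sqcup J$ and every $S'\subset S$,

$$\mathfrak a\Big(\Big\{\frac{\|s_J\|}{\|s\|}s_I:s\in S'\Big\}\Big)\le C_1V+C_1\,\mathfrak w_d\Big(\Big\{\frac{\|s_I\|}{\|s\|}s_I:s\in S'\Big\}\Big), \tag{10}$$

with an absolute $C_1\ge1$. Call $s$ *good* if

$$\|\varepsilon^\top s_J\|_1\ge d\|s_J\|/4\quad\text{and}\quad Q(s_J)\ge-8\sqrt d\,\|s\|\,r^\flat.$$

This depends only on the rows in $J$. The variable $\|\varepsilon^\top s_J\|_1$ has mean at least $d\|s_J\|/2$ and second moment at most $d^2\|s_J\|^2$. By Paley–Zygmund, the first condition has probability at least $1/16$. Since $\mathbb EQ(s_J)^2\le\mathbb EQ(s)^2\le2d\|s\|^2(r^\flat)^2$, the second fails with probability at most $1/32$. So each $s$ is good with probability at least $1/32$.

Put $\chi(s)=2\langle\varepsilon^\top s_I,\varepsilon^\top s_J\rangle/(\sqrt d\,\|s\|)$, so that

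$$q(s)=\chi(s)+\frac{Q(s_I)+Q(s_J)}{\sqrt d\,\|s\|}.$$

By Eq. (5), $-Q(t)\le2\sqrt d\,\|t\|\,|\delta(t)|$ for every $t$. Thus every good $s$ satisfies

$$\chi(s)_+\le q(s)_++8r^\flat+2\Big|\delta\Big(\frac{\|s_I\|}{\|s\|}s_I\Big)\Big|.$$

Negating the rows in $I$ negates $\chi$ and preserves goodness. Hence $\mathbb E\max|\chi|\le2\,\mathbb E\max\chi_+$, where both maxima run over the good $s\in S'$. By Section C.1, $\mathbb E\max|\chi|$ is therefore bounded by an expression of the form on the right of Eq. (10).

Now condition on the rows in $J$, and apply Lemma 4 with $t=s_I$ and $v=\varepsilon^\top s_J/(\sqrt d\,\|s\|)$. This gives

$$\mathbb E\max_{s\in S'\text{ good}}|\chi(s)|\ge c\,\mathbb E\max_{s\in S'}\mathbf 1_{\{s\text{ good}\}}\frac{\|s_J\|}{\|s\|}|\langle\xi,s_I\rangle|.$$

Move the expectation over the rows in $J$ inside the last maximum. Each indicator becomes a number at least $1/32$, which proves Eq. (10).

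*Step 2: single coordinates.* We show that $\mathfrak m(S^\flat)\le CV$. Put $\rho_i=\max_{s\in S}|s_i^\flat|$, and relabel so that $\rho_i$ is nonincreasing. By (F2), it suffices to prove $\rho_k\ell(k)\le CV$ for each $k$. For $k<8$ this follows from $\rho_k\le r^\flat$.

Let $k\ge8$ with $\rho_k>0$, and put $m=\lfloor k^{1/3}\rfloor\ge2$. For $i\le k$ choose $s^i\in S$ with $|(s^i)^\flat_i|\ge\rho_k$. A uniformly random $m$-element set $I\subset[k]$ satisfies

$$\mathbb E\sum_{i\in I}\frac{\|s^i_{I\setminus\{i\}}\|^2}{\|s^i_{-i}\|^2}\le k\,\frac{m(m-1)}{k(k-1)}\le\frac1m.$$

Fix $I$ for which the sum is at most $1/m$, and apply Eq. (10) with $S'=\{s^i:i\in I\}$.

For $s=s^i$ with $i\in I$, we have $\|s_J\|^2\ge\frac12\|s_{-i}\|^2$. Eq. (6) then gives $|s_i|\,\|s_J\|/\|s\|\ge\rho_k/2$. By (F1) and (F2), the left side of Eq. (10) is at least $c\rho_k\ell(m)\ge c'\rho_k\ell(k)$.

For the right side, note that $\|(s_I)^\flat\|^2\le2\|s_{I\setminus\{i\}}\|^2\le\frac4m\|s_J\|^2$. By Eq. (6),

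$$2\|s_I\|^2\|s_J\|^2\le\sum_js_j^2\|s_{-j}\|^2\le\|s\|^2(r^\flat)^2.$$

So the set on the right has at most $m$ elements, each with squared norm at most $2(r^\flat)^2/m$ after clipping. Bounding a maximum by the root of a sum of squares, its clipped width is at most $\sqrt2\,r^\flat\le CV$. This completes Step 2.

*Step 3: absorption.* Put $\lambda=1/(8C_1)$ and $T_I=\{s_I:s\in S,\ \|s_I\|\le\lambda\|s\|\}$. The vectors $s$ in this definition have $\|s_J\|\ge\|s\|/2$. Eq. (10) and (F1) give

$$\tfrac12\mathfrak a(T_I)\le C_1V+2C_1\lambda\,\mathfrak a(T_I).$$

Hence $\mathfrak a(T_I)\le4C_1V$ for every $I$.

Let $I$ contain each token independently with probability $p=\lambda^2/2$. Put

$$\omega(s,I)=\Big(1-\frac{\|s_I\|^2}{\lambda^2\|s\|^2}\Big)_+,\qquad\bar\omega(s)=\mathbb E_I\,\omega(s,I),\qquad\omega_i(s)=\mathbb E_I\,\omega(s,I\cup\{i\}).$$

Then $\bar\omega\ge\frac12$ and $0\le\bar\omega-\omega_i\le s_i^2/(\lambda^2\|s\|^2)$. The vector $\omega(s,I)s_I$ is zero or lies in $[0,1]\cdot T_I$, and its mean is $(p\,\omega_is_i)_i$. By Jensen's inequality,

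$$\mathbb E\max_{s\in S}\Big|\sum_i\omega_i(s)s_i\xi_i\Big|\le4C_1V/p.$$

If coordinate $i$ is clipped, then $s_i^2>\|s\|^2/2$ and $\omega_i=0$. Thus $\omega_is_i=\omega_is_i^\flat$ for all $i$, and

$$\bar\omega\,|\langle\xi,s^\flat\rangle|\le\Big|\sum_i\omega_is_i\xi_i\Big|+\lambda^{-2}\max_i|s_i^\flat\xi_i|.$$

Taking maxima and expectations gives $\frac12\mathfrak w_d(S)\le4C_1V/p+\lambda^{-2}\mathfrak m(S^\flat)$. Step 2 finishes the proof. □

### C.4 The lower bound for the norm

Assume $\mathfrak w=\mathfrak w_d(S)>0$. Split $S$ into $S'=\{s\in S:\sqrt d\,\|s\|\le\mathfrak w/8\}$ and its complement $S''$. One of the two has clipped width at least $\mathfrak w/2$.

Suppose it is $S'$. For $s\in S'$,

$$|\langle\xi,s^\flat\rangle|\le|\langle\xi,s\rangle|+\sqrt d\,\|s\|\le\delta(s)+2\sqrt d\,\|s\|\le\delta(s)+\mathfrak w/4.$$

Hence $\mathbb E\max_S\delta_+\ge\mathfrak w/4$.

Suppose it is $S''$. Lemma 10 gives $\mathbb E\max_{S''}q_+\ge c\mathfrak w$. Put $D=\max_S|\delta|$ and $Z=\max_{S''}|q|$. Eq. (5) gives $Z\le2D+8D^2/\mathfrak w$, and Section C.1 gives $\mathbb ED\le C\mathfrak w$. Thus $\mathbb E\sqrt Z\le C\sqrt{\mathfrak w}$, and (E6) yields $\mathbb EZ^2\le C\mathfrak w^2$.

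By Paley–Zygmund, with probability at least $c'$ some $s\in S''$ has $q(s)\ge c\mathfrak w/2$. For this $s$ we have $\delta(s)>0$ and $2\delta(s)+8\delta(s)^2/\mathfrak w\ge c\mathfrak w/2$, so $\delta(s)\ge c''\mathfrak w$. This proves Theorem 5. □

### C.5 Proof of Corollary 6

Fix $\rho<r$ and $s^0\in S_\rho$. Pointwise, $\sup_{S_\rho}\delta\ge\sup_{S_\rho}\delta_+-|\delta(s^0)|$. Theorem 5 and (F3) give

$$\mathcal B_d(S)\ge\sqrt d\,\rho+c\,\mathfrak w_d(S_\rho)-\sqrt2\sup_{s\in S}\|s^\flat\|.$$

Both lower bounds follow. For equal lengths, the upper bound is immediate from Theorem 5.

In general put $m=\lceil\sqrt d\rceil$ and $\rho_j=r(1-j/m)$. For $1\le j\le m$ let $F_j$ be the supremum of $\|\varepsilon^\top s\|$ over the shell $\{s\in S:\rho_j\le\|s\|\le\rho_{j-1}\}$, omitting empty shells. Since $\Lambda_{2C}\ge\sqrt d\,r$,

$$\mathbb EF_j\le r+\sqrt d\,\rho_j+C\mathfrak w_d(S_{\rho_j})\le r+\tfrac12\Lambda_{2C}+\tfrac12\sqrt d\,\rho_j\le r+\Lambda_{2C}-jr/4.$$

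Each $F_j$ is convex and $r$-Lipschitz, so (E5) gives $\sum_j\mathbb E(F_j-\mathbb EF_j-jr/4)_+\le C'r$. Hence $\mathcal B_d(S)\le\Lambda_{2C}+(1+C')r$. □

## D Proofs for the second refinement

### D.1 Proof of Lemma 7

Put $U(t)=\mathbb E(\theta-t)_+$ and $M(t)=\mathbb E(\xi_1/\sqrt d-t)_+$. Both variables are centered and lie in $[-1,1]$, so it suffices to prove $U\le M$ on that interval. The function $U$ is convex, and $M$ is affine between consecutive atoms. By symmetry, we need only check the atoms $t=2k/d-1\in[0,1)$.

*Two integrals.* For $N\sim\mathrm{Bin}(d,p)$, the function $p\mapsto\mathbb E(N-k)_+$ vanishes at $0$ together with its derivative. Its second derivative is $d\,p^{k-1}(1-p)^{d-k-1}/\mathrm B(k,d-k)$. Taylor's formula at $1/2$ and the substitution $p=(1-y)/2$ give

$$M(t)=\frac1{Z_t}\int_0^1y(1-y)^{k-1}(1+y)^{d-k-1}\,\mathrm dy,\qquad Z_t=2^{d-1}\mathrm B\Big(\frac{d(1+t)}2,\frac{d(1-t)}2\Big).$$

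The density of $\theta$ is $(1-x^2)^{d/2-1}/Z_0$. For $z\in(0,1)$ define $y\in(0,1)$ and $x\in(t,1)$ by

$$z^{2/d}=(1-y^2)e^{-2t\operatorname{artanh}y}=\frac{1-x^2}{1-t^2}.$$

Changing variables to $z$ gives

$$M(t)=\frac1{dZ_t}\int_0^1\frac y{y+t}\,\mathrm dz,\qquad U(t)=\frac{(1-t^2)^{d/2}}{dZ_0}\int_0^1\Big(1-\frac tx\Big)\mathrm dz.$$

When $d$ is even, $t=0$ is an atom and $U(0)=M(0)$. This proves the equality statement and the case $d=2$. For $d\ge3$ and $t>0$, it remains to prove

$$1-\frac tx\le\Big(1-\frac23t^2\Big)\frac y{y+t},\qquad\frac{Z_0}{Z_t}\ge(1-t^2)^{d/2}\Big(1-\frac23t^2\Big). \tag{11}$$

*The integrands.* Put $v=ty$, $a=1+\frac23v$ and $P=(1-t^2)(1-y^2)=(1+v)^2-(y+t)^2$. The first inequality in Eq. (11) is equivalent to $ax\le y+t$. We use $\log a\ge\frac23v-\frac29v^2$ and $\operatorname{artanh}y\le y+\frac{y^3}{3(1-y^2)}$ to get

$$a^2e^{-2t\operatorname{artanh}y}\ge1+2\log a-2t\operatorname{artanh}y\ge1-\frac49v^2-\frac{2v}{3(1-y^2)}.$$

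Multiply by $P$, and use $P\le1-y^2$:

$$a^2(1-x^2)\ge P-\tfrac23v-\tfrac49v^2\ge P-\tfrac23v-\tfrac59v^2=a^2-(y+t)^2.$$

This is the required inequality.

*The normalizations.* Euler's product for the gamma function gives

$$\frac{Z_0}{Z_t}=\prod_{j\ge0}\Big(1-\frac{t^2}{(1+2j/d)^2}\Big)=\exp\Big(-\sum_{m\ge1}c_m\frac{t^{2m}}m\Big),\qquad c_m=\sum_{j\ge0}(1+2j/d)^{-2m}.$$

The function $F(u)=\frac1u+\frac1{2u^2}+\frac1{6u^3}$ satisfies $F(u)-F(u+1)=\frac1{u^2}+\frac1{6u^3(u+1)^3}$. Telescoping gives

$$c_1\le\frac{d^2}4F(d/2)=\frac d2+\frac12+\frac1{3d}\le\frac d2+\frac23.$$

For $m\ge2$, comparison with an integral gives $c_m\le1+d/6\le d/2$. Hence $Z_0/Z_t\ge(1-t^2)^{d/2}e^{-2t^2/3}$, which implies the second inequality in Eq. (11). □

### D.2 Proof of Theorem 8

The optimality statements were proved in Section 4. Put $f(x)=\max_{s\in S}\langle s,x\rangle$, a convex $r$-Lipschitz function.

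Let $\zeta$ be an $n\times(d+1)$ matrix with independent, identically distributed, rotation-invariant rows satisfying $0<\|\zeta_i\|\le\sqrt d$. The signs of its entries are independent of each other and of the moduli. Also $\mathbb E|\zeta_{ij}|=\mathbb E\|\zeta_1\|/(\sqrt d\,K_d)$. Jensen's inequality gives

$$\mathcal B_d(S)\le\frac{K_d\sqrt d}{\mathbb E\|\zeta_1\|}\;\mathbb E\sup_{u\in S^{d-1}}f\big(\zeta(u,0)\big). \tag{12}$$

For a fixed unit vector $v$, the coordinates of $\zeta v$ are independent. Each has the law of $\|\zeta_i\|\theta$, with independent factors. This is dominated in convex order by $\sqrt d\,\theta$, and hence by $\xi_i$ (Lemma 7). Replacing one coordinate at a time gives

$$\mathbb Ef(\zeta v)\le\mathfrak b_d(S). \tag{13}$$

Eqs. (14) and (15) below use only the Lipschitz property of $f$. In proving them we may assume, by mollification, that $f$ is smooth and $\|\nabla f\|\le r$.

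*Proof of Eq. (2).* Take the rows uniform on the sphere of radius $\sqrt d$, so that the prefactor in Eq. (12) is $K_d$. We use the rotation argument of Maurey and Pisier (Pisier, 1986). Along a unit-speed geodesic $v$ of the unit sphere, the derivative of $f(\zeta v)$ is

$$\sum_i\partial_if(\zeta v)\langle\zeta_i,\dot v\rangle.$$

Given $\zeta v$, the variables $\langle\zeta_i,\dot v\rangle$ are independent. Each is a coordinate of a uniform point on a sphere of radius at most $\sqrt d$ in $\mathbb R^d$. It is symmetric, and its even moments are at most the standard Gaussian ones. So the derivative has moment generating function at most $e^{\lambda^2r^2/2}$.

For $v,v'$ at angle $\alpha$, Jensen's inequality along the geodesic gives

$$\mathbb Ee^{\lambda(f(\zeta v)-f(\zeta v'))}\le e^{\lambda^2\alpha^2r^2/2}.$$

The sphere has covering numbers at most $(C/t)^{d+1}$ at scale $t\le\pi$. Dudley's inequality therefore yields

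$$\mathbb E\sup_{v}f(\zeta v)\le\mathbb Ef(\zeta e_{d+1})+C\sqrt d\,r. \tag{14}$$

With Eqs. (12) and (13), this gives $\mathcal B_d\le K_d\mathfrak b_d+C\sqrt d\,r$. Proposition 1 gives $\mathcal B_d\le\sqrt d\,r+C\mathfrak b_d$. Together they prove Eq. (2).

*Proof of Eq. (3).* Take the rows standard Gaussian, conditioned on $\|\zeta_i\|\le\sqrt d$, and let $\mu$ be their density. Put $\tau(x)=1-e^{(\|x\|^2-d)/2}$, which lies in $[0,1]$ on the ball. The product $\tau\mu$ vanishes on the boundary and has gradient $-x\mu$. Thus for smooth $\psi$,

$$\mathbb E[\zeta_i\,\psi(\zeta_i)]=\mathbb E[\tau(\zeta_i)\nabla\psi(\zeta_i)].$$

We insert this identity into the softmax proof of the Sudakov–Fernique inequality (Chatterjee, 2005; see Nourdin et al., 2014, for non-Gaussian versions). Fix a finite $\mathcal U\subset S^{d-1}$, a number $\beta>0$, and an independent $\gamma\sim N(0,I_d)$. For $0\le\phi\le\pi/2$ put

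$$v_u=(u\sin\phi,\cos\phi),\qquad H_u=f(\zeta v_u)+r\cos\phi\,\langle\gamma,u\rangle,\qquad\Psi(\phi)=\frac1\beta\,\mathbb E\log\sum_{u\in\mathcal U}e^{\beta H_u}.$$

Let $p_u=e^{\beta H_u}/\sum_{u'}e^{\beta H_{u'}}$ and $s(u)=\nabla f(\zeta v_u)$. Then

$$\Psi'=\mathbb E\sum_up_u\Big[\sum_is_i(u)\langle\zeta_i,\dot v_u\rangle-r\sin\phi\,\langle\gamma,u\rangle\Big].$$

We have $\langle\dot v_u,v_{u'}\rangle=-\sin\phi\cos\phi\,(1-\langle u,u'\rangle)$. This vanishes for $u'=u$, so moving $\zeta_i$ along $\dot v_u$ changes neither $s(u)$ nor $H_u$. Integration by parts in each $\zeta_i$ and in $\gamma$ gives

$$\Psi'=\beta\sin\phi\cos\phi\;\mathbb E\sum_{u,u'}p_up_{u'}(1-\langle u,u'\rangle)\Big[\sum_i\tau(\zeta_i)s_i(u)s_i(u')-r^2\Big].$$

The bracket is nonpositive by Cauchy–Schwarz, so $\Psi(\pi/2)\le\Psi(0)$. Let $\beta\to\infty$, and then let $\mathcal U$ increase to a dense set. We obtain

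$$\mathbb E\sup_{u\in S^{d-1}}f\big(\zeta(u,0)\big)\le\mathbb Ef(\zeta e_{d+1})+\sqrt d\,r. \tag{15}$$

Finally, the density of $\sqrt d-\|\zeta_1\|$ on $(0,\sqrt d)$ has logarithmic derivative

$$-\frac d{\sqrt d-x}+\sqrt d-x\le-2x.$$

This variable is therefore stochastically dominated by the law with density proportional to $e^{-x^2}$ on $(0,\infty)$, whose mean is $\pi^{-1/2}$. Hence $\mathbb E\|\zeta_1\|\ge\sqrt d-\pi^{-1/2}$. Eqs. (12), (13) and (15) now give Eq. (3). □
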